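# (1−ε)-approximation for Asymmetric Maximum TSP in Planar Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic polynomial-time approximation scheme for the asymmetric maximum traveling salesman problem when the weights are the distances in a strongly connected planar digraph with nonnegative edge lengths, all of whose vertices must be visited. To our knowledge, the best published ratio for these instances is the 35/44 of Kowalik and Mucha, which needs only the triangle inequality. We also show that such instances are strongly NP-hard, and that cycle covers, even without 2-cycles, can overestimate their optimum by a constant factor.

**Keywords** Traveling salesman problem · Asymmetric · Maximum · Planar digraph · Approximation scheme

## 1 Introduction

In the maximum traveling salesman problem (max-TSP) we are given nonnegative weights $w(u,v)$ on the ordered pairs of a set $V$, and we look for the heaviest *tour*, that is, Hamiltonian cycle of the complete digraph on $V$. When $w$ satisfies the triangle inequality but need not be symmetric, the problem is called *semimetric max-TSP*. It has no approximation scheme unless P = NP, already for weights 1 and 2 [1].

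Kostochka and Serdyukov [2] approximated semimetric max-TSP within $\frac34$. The ratio was raised to $\frac{10}{13}$ by Kaplan et al. [3], to $\frac{31}{40}$ by Bläser et al. [4], and to $\frac{35}{44}$ by Kowalik and Mucha [5]. All these algorithms patch cycle covers into a tour. More is known in geometric settings. The problem is polynomial for a fixed polyhedral norm [6]. In metrics of fixed doubling dimension, Shenmaier gave an approximation scheme [7] and showed that patching a cycle cover is asymptotically optimal [8].

A basic example of a semimetric is the driving distance in a town with one-way streets. We ask whether the loss incurred in patching is real on such instances and, if so, whether it makes them hard to approximate. A *planar instance* is a strongly connected planar digraph $G=(V,E)$ with nonnegative edge lengths, where $w(u,v)$ is the distance from $u$ to $v$. The tour visits every vertex of $G$.

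We show that the loss is real: the optimum can be arbitrarily close to $\frac{19}{20}$ of the weight of a cycle cover without 2-cycles, or smaller. Nevertheless, planar instances admit a $(1-\varepsilon)$-approximation in time $f(\varepsilon)$ times a polynomial in the input size. Our function $f$ is enormous. It cannot be made polynomial unless P = NP, because we also prove that planar instances are strongly NP-hard.

Planar separators do not apply directly, since almost every edge of a heavy tour may cross them. Instead we show that most crossing edges can be spread, with little loss, over many alternative tails. This follows from a structural theorem: a planar digraph has few vertices whose approximate distance vectors to a small set are pairwise incomparable.

The closest structural results we know bound ladders and comatchings in *undirected* minor-free and planar metrics [9, 10], and the VC-dimension of distance patterns in planar graphs and minor-free digraphs [11, 12]. The latter give a polynomial number of patterns on $k$ targets. We need a bound below $k^2$, because a region with $k$ boundary vertices may have only about $k^2$ vertices.

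**Overview of the Paper** Section 2 shows the limits of cycle covers and lists the results we use. Section 3 proves the structural theorem. In Sect. 4 we turn it into the approximation scheme (Theorem 4.4). Section 5 contains the hardness proof.

## 2 Preliminaries

We write $n=|V|$, and OPT for the maximum weight of a tour. Planarity, connectivity and degrees refer to the underlying undirected graph unless stated otherwise.

### 2.1 Cycle Covers and Nice Pairs

Following [5], two cycle covers form a *nice pair* if they have no common 2-cycle and weigh at least 2OPT together. The analyses in [3, 5] compare the tour with half the weight of such a pair. A cover without 2-cycles and of weight at least OPT forms a nice pair with itself. Hence, by the next theorem, this comparison cannot prove a ratio above $\frac{19}{20}$ on planar instances. The construction is modeled on Kelly's planar posets of large dimension [13].

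**Theorem 2.1** *For every $m\ge1$ there is a planar instance with $\mathrm{OPT}\le 38m+8$ that has a cycle cover without 2-cycles of weight at least $40m+4$.*

*Proof* Take a directed cycle $a_0a_1\dots a_{3m}b_{3m}\dots b_1b_0$. The edges $(a_{3m},b_{3m})$ and $(b_0,a_0)$ have length 2 and the others have length 0. For $i=0,\dots,m-1$ add a *block* of four vertices. Each block vertex $x$ has four edges of length 1, namely $a_p\to x\to a_q$ and $b_{q'}\to x\to b_{p'}$. The indices are $3i$ plus the following numbers.

| $x$ | $p,\ q$ | $p',\ q'$ |
|---|---|---|
| $u$ | 0, 2 | 0, 1 |
| $u'$ | 2, 3 | 1, 3 |
| $v$ | 0, 1 | 0, 2 |
| $v'$ | 1, 3 | 2, 3 |

Drawing all $u,u'$ inside the cycle and all $v,v'$ outside shows that the graph is planar. It has $n=10m+2$ vertices.

Distances between block vertices are even, and $w(x,y)=2$ exactly when $q(x)\le p(y)$ or $p'(x)\ge q'(y)$. So every edge of the 4-cycle $uv'u'v$ in a block has weight at least 4. A path from $a_{j+1}$ to $a_j$ must visit a $b$-vertex, so $w(a_{j+1},a_j)\ge4$. Likewise $w(b_j,b_{j+1})\ge4$. The 4-cycles and the reverse of the long cycle therefore form a cover of weight at least $4n-4$.

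All distances are at most 4. They are at most 3 between a block and the long cycle, and equal to 2 between different blocks. A tour enters and leaves each block, so it weighs at most $4n-2m$. □

### 2.2 Tools

The first tool is Frederickson's *$r$-division*.

**Theorem 2.2** ([14]) *For $r$ larger than an absolute constant, the edges of a connected planar graph with $N>r$ vertices can be partitioned in polynomial time into $O(N/r)$ regions. Each region has at most $r$ vertices, and $O(\sqrt r)$ of them are boundary vertices, i.e. belong also to another region.*

**Theorem 2.3** (Kővári, Sós and Turán [15]) *For fixed $T$, a bipartite graph with $k$ vertices on each side and no $K_{T,T}$ has $O(k^{2-1/T})$ edges.*

**Theorem 2.4** (Fishburn and Graham [16]) *For every $t$ there is $T$ such that every $T\times T$ matrix of distinct numbers has a $t\times t$ submatrix which, after reordering its rows and columns and possibly transposing, is increasing when read row by row.*

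**Theorem 2.5** (Gallai and Milgram [17]) *The vertices of a digraph with independence number $\alpha$ can be partitioned into at most $\alpha$ directed paths.*

## 3 Antichains in Planar Digraphs

Fix $\delta\in(0,1]$. In this section, constants hidden in $O(\cdot)$ may depend on $\delta$.

For functions $f,g:S\to[0,\infty]$ we say that $f$ *sees* $s$ if $f(s)\le1$. We say that $f$ *beats* $g$ at $s$ if moreover $g(s)>f(s)+\delta$. A family of functions is an *antichain* if each member beats each other member somewhere. In a digraph with nonnegative lengths and distance function $d$, we identify a vertex $u$ with the function $d(u,\cdot)$. A set of vertices is an *antichain for $S$* if its functions, restricted to $S$, form an antichain.

**Observation 1** An antichain on $k$ points has at most $(1/\delta+2)^k$ members. Indeed, its members remain distinct when values up to 1 are rounded down to multiples of $\delta$ and larger values are replaced by $\infty$.

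**Observation 2** If $u$ beats $u'$ at $s$, then it does so at every vertex $z$ of a shortest path from $u$ to $s$, since $d(u',z)\ge d(u',s)-d(z,s)>d(u,z)+\delta$. This remains true in any subgraph containing $u'$ and the part of the path up to $z$.

### 3.1 Targets on One Face

A family of finite nonnegative functions on a cyclically ordered set is *Monge* if, for all members $f,g$ and all real $\tau$, the set $\{g-f>\tau\}$ is an arc (possibly empty or everything). The following fact is standard.

**Lemma 3.1** *Let $H$ be a strongly connected digraph that remains planar after a new vertex adjacent to all of $S\subseteq V(H)$ is added. Order $S$ cyclically around the new vertex. Then the functions $d_H(u,\cdot)$ on $S$ form a Monge family.*

*Proof* Let $h(z)=d_H(u',z)-d_H(u,z)$. We have $h\ge h(s)$ on a shortest path from $u$ to $s$, and $h\le h(s)$ on a shortest path from $u'$ to $s$. Suppose $s_1,s_2,s_3,s_4$ occur in this cyclic order, with $h>\tau$ at $s_1,s_3$ and $h\le\tau$ at $s_2,s_4$. Then the shortest paths from $u$ to $s_1,s_3$ are disjoint from those from $u'$ to $s_2,s_4$. With the new vertex they give two closed curves that cross exactly once, which is impossible. □

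We first bound Monge antichains whose members all see a common point.

**Lemma 3.2** *There is $\kappa\in(0,\frac14]$, depending only on $\delta$, such that a Monge antichain on $k$ points, all of whose members see one point $o$, has $O(k^{2-\kappa})$ members.*

*Proof* Let $\eta=\delta/8$. After splitting the family into $O(1)$ classes, we may assume that the values at $o$ differ by at most $\delta/2$. Make them equal by adding to each function a constant from $[0,\delta/2]$. The family is still Monge. For distinct members $f,g$ there is now a point $s$ with $f(s)<2$ and $g(s)>f(s)+4\eta$. We say that $f$ *wins* against $g$ there.

Delete $o$, so that the points are ordered from left to right. For $\tau\ge0$, each set $\{g-f>\tau\}$ is an interval. Number the functions $f_1,\dots,f_m$ in lexicographic order. Then

$$\text{for } i<j,\text{ the set }\{f_i<f_j\}\text{ lies to the left of }\{f_i>f_j\}.\tag{1}$$

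*Claim.* Let $i<j<l$. Suppose that $|f_i(s)-f_l(s)|\le\eta$ and that $f_j(s)$ exceeds both values. Then $f_i\le f_l+\eta$ to the left of $s$, and $f_l\le f_i+\eta$ to the right of $s$.

To see this, let $f_j$ win against $f_l$ at $x$. By (1) for $j,l$ we have $x<s$, and then (1) for $i,j$ gives $f_i(x)\le f_j(x)$. So the interval $\{f_l-f_i>\eta\}$ contains $x$ but not $s$, and hence no point to the right of $s$. The other half is symmetric, using a point where $f_j$ wins against $f_i$.

For $i<m$, let $f_i$ win against $f_{i+1}$ at $x_i$, and let $f_{i+1}$ win against $f_i$ at $y_i$. By (1), $x_i<y_i$. Cover $[0,2)$ by $B=\lceil2/\eta\rceil$ *bands* $[j\eta,(j+1)\eta)$. There is a set $I$ of at least $(m-1)/B^2$ indices such that, for $i\in I$, all values $f_i(x_i)$ lie in one band $[\varphi,\varphi+\eta)$ and all values $f_{i+1}(y_i)$ lie in one band $[\psi,\psi+\eta)$. Call a value *low* if it is below $\psi+\eta$, and *high* if it is above $\psi+3\eta$. Note that $f_i(y_i)>\psi+4\eta$ for $i\in I$.

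Let $i<l$ be in $I$, with $x_i=x_l=x$. Since $f_{i+1}(x)>\varphi+4\eta>f_l(x)$, we have $i+1<l$, and (1) gives $f_l(y_i)\le f_{i+1}(y_i)$. The Claim for $i,i+1,l$ at $x$ gives $f_i(y_l)\ge f_l(y_l)-\eta$. Thus

$$f_l(y_i)\text{ is low and }f_i(y_l)\text{ is high}.\tag{2}$$

In particular $y_i\ne y_l$. So the pairs $(x_i,y_i)$, $i\in I$, are distinct edges of a bipartite graph on two copies of the point set. Let $t=B^{B+1}+1$, and take $T$ from Theorem 2.4. By Theorem 2.3 it suffices to show that this graph has no $K_{T,T}$.

Suppose it has one. Its indices form a matrix whose rows correspond to the $x$'s and whose columns correspond to the $y$'s. Apply Theorem 2.4. Reversing the order of the points reverses the order of the functions and exchanges the roles of the $x$'s and the $y$'s. We may therefore assume that no transposition is needed.

Let $z_1,\dots,z_t$ be the points of the chosen columns, and let $F_{a,b}$ be the function whose index is in row $a$ and column $b$. By (2), $F_{a,b}(z_j)$ is low for $j<b$ and high for $j\ge b$. For each row $a$, record the bands of the $B+1$ low values $F_{a,b}(z_1)$, $2\le b\le B+2$. Two rows $a<a'$ have the same record, and two positions $b<b'$ of that record agree. Hence $F_{a,b}$, $F_{a,b'}$, $F_{a',b}$ and $F_{a',b'}$ are all in one band at $z_1$. The function $F_{a',1}$ comes after the first two and before the last two, and it is high at $z_1$. So the Claim applies at $z_1$.

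*Case 1.* $z_b<z_1$. Then $F_{a,b}(z_b)\le F_{a',b'}(z_b)+\eta$.

*Case 2.* $z_b>z_1$. Then $F_{a',b}(z_b)\le F_{a,b'}(z_b)+\eta$.

In both cases a high value is at most a low value plus $\eta$, a contradiction. □

**Lemma 3.3** *Every Monge antichain on $k$ points has $O(k^{2-\kappa})$ members.*

*Proof* Let $M(k)$ be the maximum size of a Monge antichain on at most $k$ points. It is finite by Observation 1. Consider an antichain on $k\ge240$ points. By Lemma 3.2, each point is seen by at most $q=O(k^{2-\kappa})$ members. Split the points into 16 nearly equal arcs, regarded as the vertices of a convex polygon. Call a pair of arcs *heavy* if more than $4q$ members see a point in each of the two.

Suppose two heavy pairs cross. Choose $4q+1$ members for each pair, and for each chosen member mark a seen point in both of its arcs. Let $f$ be chosen for the first pair and $g$ for the second. One of them sees a marked point of the other, since otherwise $g-f$ alternates in sign on the four marked points. Counting these pairs gives $(4q+1)^2\le2\cdot(4q+1)\cdot2q$, which is false.

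So the heavy pairs are edges of some triangulation of the polygon, which has 14 triangles. At most $\binom{16}2\cdot4q$ members see both arcs of a pair that is not heavy. For every other member, the arcs it sees form a clique, and so lie in one triangle. The members assigned to one triangle form a Monge antichain on its at most $3\lceil k/16\rceil\le k/5$ points. Therefore

$$M(k)\le O(k^{2-\kappa})+14\,M(\lfloor k/5\rfloor).$$

The lemma follows because $14<5^{7/4}\le5^{2-\kappa}$. □

### 3.2 Arbitrary Targets

**Theorem 3.4** *For every $\delta\in(0,1]$ and $\gamma>0$ there is $K$ with the following property. In a planar digraph $H$ with $N$ vertices and nonnegative lengths, every antichain $W$ for a nonempty set $S\subseteq V(H)$ satisfies $|W|\le\gamma N+K|S|$.*

*Proof* Add edges of length 3, keeping planarity, so that $H$ is connected and every edge has a reverse edge. This does not change who beats whom. Next, expand each vertex of degree above 3 into a path with zero-length edges in both directions. This preserves distances and multiplies $N$ by at most 6. So we may assume that all degrees are at most 3.

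Let $r$ be a large constant. We will take $K\ge r$, so assume $N>r$. Let $Z$ be the set of boundary vertices of an $r$-division, and call the components of $H-Z$ *cells*. A cell $X$ lies in one region. Thus $|X|\le r$, and the number $b(X)$ of edges between $X$ and $Z$ is $O(\sqrt r)$. Also $\sum_X b(X)\le3|Z|=O(N/\sqrt r)$. There are two kinds of cells.

*Case 1.* $S$ is contained in one component $C$ of $H-X$. Let $S_X$ be the set of vertices of $X$ with a neighbor in $C$. A path from $X$ to $S$ meets $S_X$ before it enters $C$. By Observation 2, $W\cap X$ is an antichain for $S_X$ in $H-C$. This graph is strongly connected, and contracting $C$ supplies the new vertex required in Lemma 3.1. By Lemma 3.3,

$$|W\cap X|=O\big(b(X)^{2-\kappa}\big)=O\big(b(X)\,r^{(1-\kappa)/2}\big).$$

These cells and $Z$ together contain $O(Nr^{-\kappa/2})$ vertices of $W$. Choose $r$ so that this is at most $\gamma N$.

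*Case 2.* $X$ meets $S$ or separates two vertices of $S$. At most $|S|$ cells meet $S$. Contract each of the other cells of this kind to a vertex, and take a minimal tree containing $S$ in the resulting graph. Every contracted cell lies on this tree. The tree has fewer than $|S|$ vertices of degree at least 3. These vertices and $S$ cut it into fewer than $2|S|$ paths.

Let $X_1,\dots,X_q$ be the cells that are inner vertices of one such path, in order. The path splits $S$ into a part $S'$ on the side of $X_1$ and a part $S''$ on the side of $X_q$. Each part stays connected when any one $X_i$ is deleted, so every $X_i$ separates $S'$ from $S''$.

For $1<i<q$, the tree joins $X_i$ to $S''$ while avoiding $X_1$. Hence every path from $X_i$ to $S'$ meets $X_1$. Similarly, every path from $X_i$ to $S''$ meets $X_q$. By Observation 2, the vertices of $W$ in $X_2\cup\dots\cup X_{q-1}$ form an antichain for $X_1\cup X_q$. By Observation 1 there are at most $(1/\delta+2)^{2r}$ of them.

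Altogether the cells of Case 2 contain at most $\big(6r+2(1/\delta+2)^{2r}\big)|S|$ vertices of $W$. □

## 4 Replacing Tails and (1−ε)-approximation

A *path system* on $U\subseteq V$ is the edge set of a family of vertex-disjoint directed paths in the complete digraph on $U$. Let $\mathrm{OPT}_U$ be the maximum weight of one. In Sects. 4.1 and 4.2 we assume that $w\le1$ on $U$ and that $\delta=1/t$ for an integer $t\ge2$. We approximate $\mathrm{OPT}_U$ with additive error $8\delta n$. Instances whose size is bounded by a function of $\delta$ can be solved by exhaustive search, so we assume that $n$ is large.

### 4.1 A Linear Program

Let $P\subseteq U$. The *replacement digraph* of $P$ has vertex set $P$. It has an edge $(u,u')$, for $u\ne u'$, whenever

$$w(u',v)\ge w(u,v)-\delta\quad\text{for all }v\in U\setminus P.$$

Let $\alpha(P)$ be its independence number.

**Lemma 4.1** *For every $L$ there is $r=r(\delta,L)$ such that, if $n>r$, we can find in polynomial time a partition $\mathcal P$ of $U$ into parts of size at most $r$ with $\sum_{P\in\mathcal P}\alpha(P)\le n/L$.*

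*Proof* Take an $r$-division of $G$. Each boundary vertex in $U$ forms a part by itself. The remaining vertices of $U$ in each region form one part $P$.

If $(u,u')$ is not a replacement edge, then $u'$ beats $u$ at some $v\in U\setminus P$. A shortest path from $u'$ to $v$ stays in the region until it reaches a boundary vertex. By Observation 2, an independent set in $P$ is therefore an antichain, within the region, for its boundary. Theorem 3.4 gives $\sum_P\alpha(P)=O(\gamma n+Kn/\sqrt r)$, with an absolute hidden constant. Choose first $\gamma$ and then $r$. □

We use partitions at $t$ scales. Let $\mathcal P_1$ consist of singletons, and let $r_1=1$. Given $r_j$, put $D_j=t^5r_j$. For $j<t$, obtain $\mathcal P_{j+1}$ and $r_{j+1}\ge r_j$ from Lemma 4.1 with $L=t^2D_j$.

The linear program $\mathrm{LP}_j$ has a variable $x_{P,F}\ge0$ for each $P\in\mathcal P_j$ and each path system $F$ on $P$. It also has a variable $y_{uv}$ for each ordered pair $u,v$ in different parts of $\mathcal P_j$:

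$$\begin{aligned}
&\text{maximize }\sum_{P,F} w(F)\,x_{P,F}+\sum_{u,v} w(u,v)\,y_{uv}\ \text{ subject to}\\
&\sum_F x_{P,F}=1&&(P\in\mathcal P_j),\\
&\sum_v y_{uv}\le p_u:=\sum_{F:\text{ no edge of }F\text{ leaves }u}x_{P,F}&&(u\in P\in\mathcal P_j),\\
&\sum_u y_{uv}\le q_v:=\sum_{F:\text{ no edge of }F\text{ enters }v}x_{P,F}&&(v\in P\in\mathcal P_j),\\
&0\le y_{uv}\le 1/D_j.
\end{aligned}$$

Its value is at most $n$. The last constraint forbids relying on any particular edge between parts. At some scale this costs little.

**Lemma 4.2** *For some $j\le t$, the value of $\mathrm{LP}_j$ is at least $\mathrm{OPT}_U-4\delta n$.*

*Proof* Take an optimal path system, and let $\sigma(u)$ be the successor of $u$ in it. The *level* of an edge is the largest $i\le t$ such that its ends lie in different parts of $\mathcal P_i$. Some level $j$ contains at most $\delta n$ edges. Discard them, and write $D=D_j$. The edges of lower levels lie inside parts of $\mathcal P_j$, and we let them define an integral vector $x$.

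For $i>j$ and $P\in\mathcal P_i$, let $W$ be the set of vertices of $P$ that are tails of edges of level $i$. All these sets $W$ are pairwise disjoint. From the replacement digraph of $P$, restricted to $W$, we remove $D$ path systems one after another.

After $h$ have been removed, the removed edges form a graph of maximum degree at most $2h$, which is $(2h+1)$-colorable. So the remaining digraph has independence number at most $(2h+1)\alpha(P)$. By Theorem 2.5 we can choose the next path system with at least $|W|-(2h+1)\alpha(P)$ edges. In total we remove at least $D|W|-D^2\alpha(P)$ edges. At most $D$ of them leave any vertex, and at most $D$ enter it.

For each removed edge $(u,u')$, set $y_{u',\sigma(u)}=1/D$. These pairs are distinct because $\sigma$ is injective. The degree constraints hold because $p_{u'}=q_{\sigma(u)}=1$. Since $\sigma(u)\notin P$, these variables contribute at least

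$$\sum_{u\in W}w(u,\sigma(u))-\delta|W|-D\alpha(P).$$

Over all $i>j$ and all $P$, the terms $\delta|W|$ sum to at most $\delta n$. The terms $D\alpha(P)$ sum to at most $t\cdot n/t^2=\delta n$. Finally, discard the pairs that lie inside one part of $\mathcal P_j$. This costs at most $nr_j/D\le\delta n$. □

### 4.2 Linking the Paths

**Lemma 4.3** *Given a feasible solution of $\mathrm{LP}_j$ of value $\lambda$, we can find a path system on $U$ of weight at least $\lambda-4\delta n$, deterministically and in time polynomial in the size of the program and the solution.*

*Proof* Multiply the solution by $1-\delta$ and add $\delta$ to each $x_{P,\emptyset}$. This loses at most $\delta n$ and ensures $p_u,q_v\ge\delta$.

Let each part $P$ choose a path system with probabilities $x_{P,F}$, and a uniform color from $\{1,\dots,t\}$. All choices are independent. Let $F$ be the union of the chosen systems. Call $(u,v)$ *allowed* if no edge of $F$ leaves $u$, no edge of $F$ enters $v$, and the color of $v$'s part is one more than that of $u$'s part. Regard the allowed pairs as a bipartite graph between tails and heads. Adding any matching of this graph to $F$ gives a path system, because colors increase along the new edges.

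Put $z_{uv}=t\,y_{uv}/(p_uq_v)$ for allowed pairs, and $z_{uv}=0$ otherwise. Then $\mathbb E z_{uv}=(1-\delta)y_{uv}$.

Let $R_u=\sum_vz_{uv}$, and condition on the choices of $u$'s part. The conditional mean $\mu_u$ of $R_u$ is at most $\sum_vy_{uv}/p_u\le1$. Moreover, $R_u$ is now a sum of independent nonnegative terms, one for each other part, and each term is at most $r_jt^3/D_j=\delta^2$. Hence $\mathbb E(R_u-\mu_u)^2\le\delta^2$. The quantity

$$\pi_u=\frac\delta2+\frac{(R_u-\mu_u)^2}{2\delta}$$

thus satisfies $\mathbb E\pi_u\le\delta$ and $\pi_u\ge|R_u-\mu_u|\ge R_u-1$. Define $\pi'_v$ in the same way for the sums $\sum_uz_{uv}$, and let

$$\Phi=w(F)+\sum_{u,v}w(u,v)z_{uv}-\sum_u(\pi_u+\pi'_u).$$

Then $\mathbb E\Phi\ge\lambda-4\delta n$. After the squares are expanded, $\Phi$ is a sum of polynomially many terms, each depending on at most three parts. So the method of conditional expectations finds choices with $\Phi\ge\lambda-4\delta n$.

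Decreasing the entries of $z$ by at most $\sum_u(\pi_u+\pi'_u)$ in total makes it a fractional matching. As $w\le1$, a maximum weight matching $M$ of allowed pairs satisfies $w(F\cup M)\ge\Phi$. □

### 4.3 The Whole Algorithm

It remains to reduce to bounded weights. Vertices far from the center of the graph may carry much of the optimum, but they are few and can be inserted anywhere.

**Algorithm 1** APPROXIMATION SCHEME

1. Choose a center $c$, a threshold $\theta$ and $t$ as in the proof below.
2. Let $U=\{v: w(v,c)+w(c,v)\le\theta\}$, and divide all lengths by $2\theta$.
3. Solve $\mathrm{LP}_1,\dots,\mathrm{LP}_t$, and round the best solution by Lemma 4.3.
4. Patch the resulting paths arbitrarily into a cycle through $U$.
5. Insert the vertices of $V\setminus U$ into distinct edges of this cycle.

**Theorem 4.4** *There is a deterministic algorithm that, given $\varepsilon>0$ and a strongly connected planar digraph with nonnegative rational edge lengths, finds a tour through all its vertices of weight at least $(1-\varepsilon)\mathrm{OPT}$. Its running time is $f(\varepsilon)$ times a polynomial in the input size, for a computable function $f$.*

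*Proof* Let $J=\lceil49/\varepsilon\rceil$ and $t=J2^J$. We may assume that $n$ is large, in particular $n\ge J$. All weights below are in the original scale.

For a center $c$, write $\rho(v)=w(v,c)+w(c,v)$, and choose $c$ to minimize $R=\sum_v\rho(v)$. A uniformly random tour shows that $\sum_{u,v}w(u,v)\le(n-1)\mathrm{OPT}$, so $R\le2\mathrm{OPT}$. If $R=0$, all weights vanish, so assume $R>0$.

Let $\theta_i=2^iR/n$ for $i=1,\dots,J$. For each $v$, the thresholds smaller than $\rho(v)$ sum to at most $2\rho(v)$. Hence for some $\theta=\theta_i$ the set $Y=\{v:\rho(v)>\theta\}$ satisfies

$$\theta|Y|\le 2R/J\le4\mathrm{OPT}/J.$$

Also $|Y|<n/2$, so step 5 is possible, and $w\le2\theta$ on $U=V\setminus Y$.

Delete from an optimal tour the edges touching $Y$, or its lightest edge if $Y=\emptyset$. The inequality $w(u,v)\le w(u,c)+w(c,v)$ gives

$$\mathrm{OPT}_U\ge\mathrm{OPT}-\sum_{y\in Y}\rho(y)-2\theta|Y|-\mathrm{OPT}/J.$$

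By Lemmas 4.2 and 4.3, the cycle of step 4 weighs at least

$$\mathrm{OPT}_U-16\theta n/t\ \ge\ \mathrm{OPT}_U-32\mathrm{OPT}/J.$$

By the triangle inequality, inserting $y\in Y$ into an edge $(u,v)$ gains

$$w(u,y)+w(y,v)-w(u,v)\ge\rho(y)-\rho(u)-\rho(v)\ge\rho(y)-2\theta.$$

The final tour therefore weighs at least

$$\mathrm{OPT}-4\theta|Y|-33\mathrm{OPT}/J\ \ge\ (1-49/J)\mathrm{OPT}.$$

All constants in Sect. 3 are computable. Each linear program has at most $2^{r_t^2}n+n^2$ variables, which gives the running time. □

*Remark 4.5* The error in Lemma 4.2 is proportional to the number of vertices of $G$. Our proof therefore does not cover tours through an arbitrary subset of the vertices. We leave that version open.

## 5 NP-hardness

The reduction borrows an idea from the hardness proof for max-TSP on a sphere in [6]: the two color classes of a grid graph are placed on opposite sides, so that neighbors become farthest points. We realize this in a planar graph with only six auxiliary vertices.

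**Theorem 5.1** *Max-TSP is strongly NP-hard on planar instances, even undirected ones.*

*Proof* Call the integer triples with sum 1 *black* and those with sum 0 *white*. Join a black $u$ to a white $v$ when $u-v$ is a standard basis vector $e_i$. This is the hexagonal grid, and Hamiltonicity of its finite induced subgraphs is NP-complete [18]. Define

$$\mathrm{cost}(u,v)=\max_i(v_i-u_i).$$

It is 0 for adjacent pairs and positive for all other black–white pairs.

Let $\Gamma$ be such a subgraph with $L$ vertices. We may assume that it is connected, has minimum degree at least 2, and has color classes of equal size. Translate it so that its lexicographically largest black point is $u_0=(1,0,0)$. Then $(1,0,-1)\notin\Gamma$, as it would have degree 1. So every Hamiltonian cycle uses the edge from $u_0$ to $v_0=(1,-1,0)$. Attach two pendant paths:

$$\begin{aligned}
&v_0,\ (2,-1,0),\ (2,-2,0),\ \dots,\ u^*=(L+1,-L,0),\\
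&u_0,\ (1,0,-1),\ (2,0,-1),\ \dots,\ v^*=(L+1,0,-L-1).
\end{aligned}$$

No other adjacencies arise. The new graph $\Gamma'$ has a Hamiltonian path, necessarily from $u^*$ to $v^*$, exactly when $\Gamma$ is Hamiltonian. Its color classes have equal size, and its coordinates are at most $L+1$ in absolute value.

Let $A=2L$. For $i=1,2,3$ add a black *corner* $\beta^i=(A+\frac13)(1,1,1)-3Ae_i$ and a white corner $\omega^i=3Ae_i-A(1,1,1)$.

Perturb the black points slightly, within their plane, into general position. For each non-corner black point $x$ and each $i$, consider the cone

$$\{y:\ y_i<x_i,\ \ y_j>x_j\text{ for }j\ne i\},$$

and join $x$ to the black point of this cone with the largest $y_i$. These edges belong to the half-$\Theta_6$-graph, which is a plane straight-line graph [19]. Add the three sides of the corner triangle, which encloses all other black points. The length of an edge is the $\ell_\infty$ distance between its unperturbed ends.

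The edge chosen in cone $i$ has length $x_i-y_i$, and following such edges leads to $\beta^i$, the only corner in these cones. So the distance from any black point $u$, corners included, to $\beta^i$ is $u_i+2A-\frac13$. The same construction with the coordinate order reversed makes the distance from any white point $v$ to $\omega^i$ equal to $2A-v_i$.

Finally, join $\beta^i$ to $\omega^i$ by an edge of length $M=7An$, where $n$ is the total number of points. The graph is planar. Points of the same color are at distance at most $6A$. For black $u$ and white $v$,

$$w(u,v)=M+4A-\tfrac13-\mathrm{cost}(u,v)\in[M,M+6A].$$

A maximum tour therefore alternates colors and, subject to this, minimizes the total cost.

For $i\ne j$ and non-corner points $u,v$ we have

$$\begin{aligned}
\mathrm{cost}(\beta^i,\omega^j)&=A-\tfrac13,&\mathrm{cost}(\beta^i,\omega^i)&=4A-\tfrac13,\\
\mathrm{cost}(\beta^i,v)&=2A+v_i-\tfrac13,&\mathrm{cost}(u,\omega^j)&=2A-u_j.
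\end{aligned}$$

An alternating tour has some number $p\ge1$ of edges between black corners and non-corners. It then has $6-p$ edges between corners, and $p$ edges between white corners and non-corners. Its cost is at least

$$6A-2+p(3A-2L-2)\ \ge\ 9A-2L-4.$$

Equality forces $p=1$ and cost 0 on all edges between non-corners. These edges then form a Hamiltonian path of $\Gamma'$. Conversely, such a path from $u^*$ to $v^*$, followed by $\beta^3,\omega^2,\beta^1,\omega^3,\beta^2,\omega^1$, attains equality. After multiplication by 3, all lengths are polynomially bounded integers. □
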